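# On the Emergence of Mid-Context Sinks and Blind Spots under Rotary Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-theoretic account of position bias explains attention sinks by the center nodes of the attention mask, and treats rotary positional encoding (RoPE) as a mild decay with distance. We ask what deep attention does in the middle of a long sliding-window context, where no center node is within reach. With a decay mask or no positional encoding, the attention rollout of $T$ layers gives every interval its fair share of mass, up to $O(\sqrt T)$. RoPE behaves differently, because it lets content set how far a token looks back. When a document with short look-back precedes one with long look-back, a window of *bounded* width at their boundary collects mass $\Theta(T)$. Swapping the documents creates a blind spot, an interval of length $\Theta(T)$ with exponentially small mass. Sinks also form on unstructured input. For i.i.d. tokens of small spread $\Delta$, over a polynomial range of depths, we derive an explicit approximation of the rollout in total variation. Each row localizes on $O(\Delta^{-2})$ positions, whose location fluctuates at scale $(\Delta T)^{2/3}$ according to Chernoff's law.

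## 1 Introduction

Transformers use their context unevenly. Some positions act as attention sinks (Xiao et al., 2024), while information elsewhere is lost (Liu et al., 2024). Wu et al. (2025) studied these effects through the attention rollout, the product of the attention maps of all layers. They proved that, at fixed sequence length and growing depth, the rollout concentrates on the center nodes of the mask. For a sliding window, the only center node is the first token. They also obtained parallel estimates for the decay mask and for RoPE, in which both act as a decay with distance.

A network with $T$ layers and window $w$ reaches back only $(w-1)T$ positions. In a longer context, most outputs cannot see the center node, and the mask looks the same from each of them. The positional encoding (PE) is relative, so it does not single out a position either. This leads to our question:

> *Can depth create a sink at a position that neither the mask nor the positional encoding distinguishes?*

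The answer depends on the encoding (Table 1). The deciding quantity is the *look-back* $v(x)$, the mean attention lag on the constant sequence $x,x,x,\dots$. It is constant under a decay mask and depends on $x$ under RoPE. Different contents then travel through the layers at different speeds, and they separate or collide like waves in the Burgers equation.

**Table 1.** Rollout after $T$ sliding-window layers, under the hypotheses of Section 4.

| Prompt | No PE or decay mask | RoPE |
|---|---|---|
| Two documents | Bounded windows have mass $O(\sqrt T)$ | A bounded window has mass $\Theta(T)$ (Theorem 4.2) |
| The documents swapped | Intervals of length $\ell$ have mass $\ell\pm O(\sqrt T)$ | An interval of length $\Theta(T)$ has mass $e^{-\Omega(T)}$ (Theorem 4.3) |
| I.i.d. tokens | Rows have width $\Theta(\sqrt T)$ | Rows have width $O(\Delta^{-2})$ (Theorems 4.4 and 4.5) |

**Contributions.**

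- We prove that a document boundary becomes a sink whose width does not grow with depth, and we determine its mass. The result allows layer-dependent weights and a small adversarial perturbation of every token.
- We prove that the opposite order erases an interval, whose length matches the mass of the sink to leading order.
- We show that on weakly varying i.i.d. prompts the whole stack acts as one softmax over prefix sums of the input. At large depth, a vanishing fraction of positions then receives almost all the mass.

## 2 Related Work

**Position bias and attention rollout.** Rollout is due to Abnar and Zuidema (2020), and our model is that of Wu et al. (2025). Herasimchyk et al. (2026) add residual mixing, prove a collapse dichotomy, and represent RoPE by corpus-averaged kernels. Chowdhury (2026) solves the case of uniform attention. Biccari et al. (2026) bound the contraction of the rollout by Dobrushin coefficients. Duerinckx et al. (2026) derive lost-in-the-middle in a nonlinear causal model with a decay mask, and note that RoPE lies outside their theory. For a fixed local kernel, depth produces a Gaussian profile of width $\sqrt T$ (Luo et al., 2016). Our effects come from the feedback between content and rotary scores, which these analyses do not track.

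**Sinks away from the first token.** Wong et al. (2025) find mid-context sinks created by MLP modules. Chowdhury (2026) observes influence spikes at unmarked document boundaries in a trained RoPE model. Kiya et al. (2026) find that RoPE has little effect on the first-token sink. Our sinks belong to the rollout and are invisible in any single attention map. We do not claim that they explain these measurements.

**The Burgers equation.** Our intuition comes from Hopf (1950), Cole (1951) and the theory of white-noise initial data (Groeneboom, 1989; Avellaneda and E, 1995). Related lattice models were studied by Harabetian (1988) and Henkin and Polterovich (1999). Attention is in general neither conservative nor order-preserving, so we use a martingale argument for Theorem 4.2. Its starting point is the energy identity for products of stochastic matrices (Touri and Nedić, 2014). Theorem 4.4 uses an approximate Cole–Hopf transform, an idea applied to particle systems by Dembo and Tsai (2016). Localization at a Brownian minimum is familiar from Brox (1986). Miñoza et al. (2026) read a single attention layer as a Cole–Hopf formula in feature space, whereas our variables are position and depth.

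## 3 Problem Setup

**Notation.** Tokens are row vectors in $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. For a sequence $f$ we put $\|f\|=\sup_j|f_j|$. Intervals consist of integers. The constants $c,C>0$ may depend on the fixed parameters of a statement. They never depend on the depth, the positions, the prompt, or the quantities $r,\eta,\Delta$ below.

### 3.1 Sliding-Window Attention with Relative PEs

Fix a window $w\ge2$. Token $i$ attends to the lags $k=0,\dots,w-1$:

$$A^{(t)}_{i,i-k}=\operatorname{softmax}_k\!\Big(X^{(t)}_iW_Q^{(t)}R_k\big(X^{(t)}_{i-k}W_K^{(t)}\big)^{\!\top}-mk\Big),\qquad X^{(t+1)}=A^{(t)}X^{(t)}W_V^{(t)}.$$

Here $m\ge0$ is the slope of the decay mask (Press et al., 2022). The RoPE matrix $R_k$ rotates the $l$-th coordinate plane by $k\theta_l$ (Su et al., 2024). We call the encoding *additive* if $R_k=I$, which covers both the decay mask and No PE.

### 3.2 Rollout and Mass

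The rollout is $P^{(T)}=A^{(T-1)}\cdots A^{(0)}$, with $P^{(0)}=I$. The *mass* of a set $J$ of input positions is

$$\operatorname{mass}_T(J)=\sum_i\sum_{j\in J}P^{(T)}_{ij}.$$

We index positions by $\mathbb Z$, so a constant prompt has $\operatorname{mass}_T(J)=|J|$. Row $i$ depends only on the tokens in $[i-(w-1)T,i]$. Each result therefore holds for finite prompts that extend $O(wT)$ beyond the positions concerned.

## 4 Main Results

We assume $|X^{(0)}_j|\le1$ and keep the two assumptions of Wu et al. (2025).

- **A1.** The matrices $W_Q^{(t)}$ and $W_K^{(t)}$ are bounded uniformly in $t$.
- **A2.** The products $U_t=W_V^{(0)}\cdots W_V^{(t-1)}$ are bounded uniformly in $t$.

Put $Y^{(t)}=P^{(t)}X^{(0)}$ and $B^{(t)}_k=U_tW_Q^{(t)}R_kW_K^{(t)\top}U_t^\top$. Then $X^{(t)}=Y^{(t)}U_t$, and $\|B_k^{(t)}\|_2\le\beta$ for some $\beta$. The scores equal $Y_i^{(t)}B_k^{(t)}Y_{i-k}^{(t)\top}-mk$.

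**Definition (Look-back).** The look-back of $x$ in layer $t$ is

$$v_t(x)=\sum_k k\,p_k^{(t)}(x),\qquad p_k^{(t)}(x)=\operatorname{softmax}_k\big(xB_k^{(t)}x^\top-mk\big).$$

### 4.1 Additive Encodings: A Fair Share for Every Interval

When $R_k=I$, the content term cancels in $p^{(t)}(x)$, so $v_t(x)$ is a constant $\bar v$. This gives our baseline.

**Proposition 4.1.** *Under an additive encoding, for every prompt, every $T\ge1$ and every finite interval $J$,*

$$\big|\operatorname{mass}_T(J)-|J|\big|\le C\sqrt T.$$

### 4.2 RoPE: A Sink without a Center Node

Fix $u_0,u_1$ in the unit ball and $\eta\in[0,1]$, and let $u_s=(1-s)u_0+su_1$. We assume that the look-back increases from $u_0$ to $u_1$.

- **A3.** For some $\kappa>0$, we have $\partial_s v_t(u_s+n)\ge\kappa$ for all $t$, all $s\in[0,1]$ and all $|n|\le\eta$.

Section 5 shows that such pairs exist for almost all shared query and key matrices. Define

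$$V_T(s)=\sum_{t<T}v_t(u_s),\qquad G_T=V_T(1)-V_T(0)\ge\kappa T.$$

**Theorem 4.2.** *Assume A1–A3. Let the prompt satisfy $|X_j^{(0)}-u_0|\le\eta$ for $j\le0$ and $|X_j^{(0)}-u_1|\le\eta$ for $j\ge1$. Let $T\ge1$, $r\ge2$ and $\delta=\eta^2+(\log r)/r$. Every output position $i=V_T(s)$ with $0<s<1$ satisfies*

$$\sum_{|j|>r}P^{(T)}_{ij}\le\frac{C\delta}{s^2(1-s)^2}.\tag{1}$$

*Moreover,*

$$(1-C\sqrt\delta)\,G_T-C\ \le\ \operatorname{mass}_T([-r,r])\ \le\ G_T+2r+C\big(\sqrt{T\log 2T}+\eta T\big).\tag{2}$$

The right side of (1) does not involve $T$. For small $\eta$, a number of outputs proportional to $T$ read mainly the same bounded window, although they lie at distances proportional to $T$ from it. For $\eta=0$ and $1\ll r\ll T$, the mass is $(1+o(1))G_T$.

**The sink is created by depth.** Each column of each $A^{(t)}$ sums to at most $w$. The tokens near the boundary need not differ from the rest of their documents, and no separator is present.

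### 4.3 Swapping the Documents: A Blind Spot

**Theorem 4.3.** *Assume A1–A3 with $\eta=0$. Suppose that $w=2$ or $|u_1-u_0|\le c_0$, where $c_0>0$ depends only on $w,m,\beta$. Let $X_j^{(0)}=u_1$ for $j\le0$ and $X_j^{(0)}=u_0$ for $j\ge1$. For each $T\ge1$ there is $\gamma\in[V_T(0)-C\sqrt T,\ V_T(1)+C\sqrt T]$ such that, for all $r\ge0$,*

$$\operatorname{mass}_T\big([\gamma-V_T(1)+r,\ \gamma-V_T(0)-r]\big)\le CTe^{-cr^2/T}.$$

For $r=0$ the interval has length $G_T$ and comes within $O(\sqrt T)$ of the boundary. Its middle half has exponentially small mass, summed over *all* outputs.

**What is lost.** Add to the tokens any vectors $z_j$ that every $B_k^{(t)}$ annihilates on both sides, such as labels in coordinates that the queries and keys ignore. The attention maps do not change, and output $i$ changes by exactly $\sum_jP_{ij}^{(T)}z_jU_T$. Labels in the middle of the blind spot thus have an exponentially small effect on the entire output.

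### 4.4 Random Prompts: Sinks Form Spontaneously

Now let $B_k^{(t)}$ be independent of $t$, as with shared queries and keys and $W_V=I$. Fix $|u|<1$ and let

$$X^{(0)}_j=u+\Delta\xi_j,\qquad \xi_j\text{ i.i.d.},\quad \mathbb E\xi_j=0,\quad|\xi_j|\le1.$$

The shared component $u$ plays the same role as in the anisotropic vocabulary of Wu et al. (2025). Let $p=p(u)$ have mean $\bar v$, variance $\sigma^2$ and $T$-fold convolution $p^{*T}$. Let $g$ be the gradient of $v$ at $u$.

**Theorem 4.4.** *There is a deterministic $b_\Delta$, with $|b_\Delta|\le C\Delta^2\log^3(1/\Delta)$, for which the following holds. Define $\Phi_0=0$ and*

$$\Phi_j-\Phi_{j-1}=\frac{\langle g,X_j^{(0)}-u\rangle}{\sigma^2}+b_\Delta,\qquad H_{ij}=\frac{p^{*T}(i-j)\,e^{-\Phi_j}}{\sum_lp^{*T}(i-l)\,e^{-\Phi_l}}.$$

*If $\Delta$ is small enough and $\Delta^{-2}\le T\le\Delta^{-9/2}$, then for each $i$, with probability at least $1-\Delta^{10}$,*

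$$\sum_j\big|P^{(T)}_{ij}-H_{ij}\big|\le\Delta^{1/9}.$$

For an additive encoding, $g=0$ and the proof gives $b_\Delta=0$. Each row is then close to a shifted copy of $p^{*T}$, of width $\sqrt T$. Under RoPE, the profile is reweighted by the exponential of a random walk. This factor takes over at depth $\Delta^{-4}$.

**Theorem 4.5.** *Suppose that $\lambda^2=\mathbb E\langle g,\xi_0\rangle^2>0$. Let $\Delta\to0$ with $\Delta^4T\to\infty$ and $T\le\Delta^{-9/2}$. Put $\mathcal L=(2\lambda\Delta T)^{2/3}$ and $v_\Delta=\bar v+\sigma^2b_\Delta$. On an extension of the probability space there are real random variables $j_i^*$, for $0\le i\le\mathcal L$, with the following properties.*

1. *For each $\zeta>0$ there is $r$ such that, for all small $\Delta$ and all such $i$,*
$$\mathbb E\sum_{j:\,|j-j_i^*|>r\Delta^{-2}}P^{(T)}_{ij}\le\zeta.$$
2. *The variable $(j_i^*-i+v_\Delta T)/\mathcal L$ has Chernoff's law, that of $\arg\min_z\{z^2+\mathcal W(z)\}$ for a two-sided Brownian motion $\mathcal W$.*
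3. *The number of distinct values among the $j_i^*$ is bounded in probability.*

So $\mathcal L$ consecutive outputs share a bounded number of sinks. The total width of these sinks, divided by $\mathcal L$, is of order $(\Delta^4T)^{-2/3}\to0$. Under an additive encoding, Proposition 4.1 limits the mass of any such windows to $O(\sqrt T)=o(\mathcal L)$.

## 5 Examples

**A head that decays with distance.** Take $d=2$, $m=0$, $W_Q=W_K=W_V=I$ and $0<(w-1)\theta\le\pi$. Then $p_k(x)\propto\exp(|x|^2\cos k\theta)$ decreases in $k$, which is the decay effect described by Wu et al. (2025). The derivative of $v$ with respect to $|x|^2$ is $\operatorname{Cov}_{p(x)}(k,\cos k\theta)<0$. Hence A3 holds for $u_0=(3/4,0)$, $u_1=(1/4,0)$ and $\eta\le1/8$. For $w=2$ and $\theta=\pi/2$ we get $v(x)=1/(1+e^{|x|^2})$ and $G_T\approx0.12\,T$.

**Generic weights.** Share $W_Q,W_K$ across layers, let $W_V=I$, and suppose that some frequency satisfies $0<(w-1)\theta_l\le\pi$. Expanding at the origin gives

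$$v(x)=v(0)+xW_Q\Gamma W_K^\top x^\top+O(|x|^4),\qquad\Gamma=\sum_kp_k(0)\,(k-v(0))R_k.$$

One diagonal entry of $\Gamma$ is $\operatorname{Cov}_{p(0)}(k,\cos k\theta_l)<0$. The symmetric part of $W_Q\Gamma W_K^\top$ is therefore a nonzero polynomial in the weights. For almost all weights, $v$ is nonconstant and analytic, so $g\ne0$ at almost every $u$.

At such a point, A3 holds for $u_0=u$, small $\eta$, and $u_1$ a short step from $u$ in any direction with positive inner product with $g$. Also, $\lambda>0$ whenever $\xi_0$ has nonsingular covariance.

## 6 Conclusion

RoPE and the decay mask can look alike in one layer and still produce very different rollouts. Under RoPE, the look-back depends on content, and depth turns this dependence into sinks and blind spots that the mask does not predict.

Our results concern attention-only networks with a fixed window and large depth. The constants deteriorate as $w$ and $\beta$ grow, and we report no experiments on trained models. We do not know whether Theorem 4.3 holds for perturbed tokens, or for distant $u_0,u_1$ when $w>2$. Localization on random prompts at fixed $\Delta$ and unbounded depth also remains open.

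## A Proof of Proposition 4.1

### A.1 Auxiliary results

All proofs use the following facts. We have $Y^{(t+1)}=A^{(t)}Y^{(t)}$, so $|Y_j^{(t)}|\le1$. The weight $A^{(t)}_{i,i-k}$ is a function of $(Y_i^{(t)},\dots,Y^{(t)}_{i-w+1})$ that equals $p_k^{(t)}(x)$ at $(x,\dots,x)$. On arguments of norm at most 2, this function is at least some $\epsilon>0$ and has bounded first and second derivatives. These bounds depend only on $w,m,\beta$.

Fix an output $i$ and a depth $T$. The *rollout chain* starts at $Z_T=i$ and moves from $Z_{t+1}$ to $Z_t$ with transition matrix $A^{(t)}$. Thus $Z_0$ has law $P^{(T)}_{i,:}$. Write $K_t=Z_{t+1}-Z_t$, and let $\mathbb E_t$ denote expectation given $Z_T,\dots,Z_t$.

For bounded $f$, the process $(P^{(t)}f)_{Z_t}=\mathbb E_tf_{Z_0}$ is a martingale as $t$ decreases. In particular, so is $M_t=Y^{(t)}_{Z_t}$.

**Lemma A.1.** *Let $e_t=\mathbb E_{t+1}|M_t-M_{t+1}|^2$. Then*

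$$\sum_{t<T}\mathbb Ee_t\le1,\qquad|\mathbb E_{t+1}K_t-v_t(M_{t+1})|\le C\sqrt{e_t},\qquad\mathbb E\Big(Z_0-i+\sum_{t<T}v_t(M_{t+1})\Big)^2\le CT.$$

*Proof.* The first bound follows from orthogonality of martingale increments and $|M_0|\le1$.

Each lag has probability at least $\epsilon$. So every vector $Y^{(t)}_{Z_{t+1}-k}$ in the window lies within $\sqrt{e_t/\epsilon}$ of $M_{t+1}$. Lipschitz continuity of the weights gives the second bound.

The expression in the third bound is the negative of

$$\sum_t(K_t-\mathbb E_{t+1}K_t)+\sum_t\big(\mathbb E_{t+1}K_t-v_t(M_{t+1})\big).$$

The first sum has second moment at most $w^2T$. By Cauchy–Schwarz, the second has second moment at most $CT\sum_t\mathbb Ee_t$. ∎

### A.2 Proof of Proposition 4.1

Lemma A.1 gives $\mathbb E(Z_0-i+\bar vT)^2\le CT$. Let $x_i$ be the distance from $i-\bar vT$ to the nearest endpoint of $J$. By Chebyshev's inequality, $\mathbb P(Z_0\in J)$ differs by at most $\min(1,CT/x_i^2)$ from the indicator that $i-\bar vT$ lies between the endpoints. These errors sum over $i$ to $O(\sqrt T)$, and the indicators sum to $|J|+O(1)$. ∎

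## B Proof of Theorem 4.2

Let $\chi_j=\mathbf 1\{j\ge1\}$ and write $X_j^{(0)}=u_{\chi_j}+n_j$, with $|n_j|\le\eta$. Define the martingales $S_t=\mathbb E_t\chi_{Z_0}$ and $N_t=\mathbb E_tn_{Z_0}$, so that $M_t=u_{S_t}+N_t$. Put

$$\alpha_t=\mathbb E(S_t-S_{t+1})^2,\qquad\nu_t=\mathbb E|N_t-N_{t+1}|^2$$

for $t<T$, and set both to zero for $t\ge T$. Note that $\sum_t\nu_t\le\eta^2$.

### B.1 Auxiliary results

A path with larger $S_t$ moves left faster, yet it is more likely to end on the right. The next lemma uses this conflict to show that $S_t$ hardly varies.

**Lemma B.1.** *Let $s\in[0,1]$ and $|n|\le\eta$, and put $v_t^*=v_t(u_s+n)$. If $(S_T-s)(i-\sum_{t<T}v_t^*)\le0$, then*

$$\Sigma:=\sum_{t=0}^T\mathbb E(S_t-s)^2\le C\log2T+C\sum_{t=0}^T\mathbb E|N_t-n|^2.$$

*Proof.* Put $\bar S_t=S_t-s$, $\bar N_t=N_t-n$ and $\bar Z_t=Z_t-\sum_{\tau<t}v_\tau^*$. By hypothesis, $\bar S_T\bar Z_T\le0$. On every path, $\bar S_0\bar Z_0=(\chi_{Z_0}-s)Z_0\ge0$. Also,

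$$\bar S_t\bar Z_t-\bar S_{t+1}\bar Z_{t+1}=(S_t-S_{t+1})\bar Z_{t+1}-\bar S_t(K_t-v_t^*).$$

The first term on the right has mean zero. Summing over $t$ gives

$$\sum_{t<T}\mathbb E\big[\bar S_t(K_t-v_t^*)\big]\le0.\tag{3}$$

Replacing $\bar S_t$ by $\bar S_{t+1}$ changes the $t$-th term by at most $w\sqrt{\alpha_t}$. By Lemma A.1 and A3,

$$\begin{aligned}\bar S_{t+1}(\mathbb E_{t+1}K_t-v_t^*)&\ge\kappa\bar S_{t+1}^2-C|\bar S_{t+1}|\big(|\bar N_{t+1}|+\sqrt{e_t}\big)\\&\ge\tfrac\kappa2\bar S_{t+1}^2-C\big(|\bar N_{t+1}|^2+e_t\big).\end{aligned}$$

Hence (3) yields

$$\tfrac\kappa2(\Sigma-1)\le C+C\sum_t\mathbb E|\bar N_t|^2+w\sum_t\sqrt{\alpha_t}.$$

By orthogonality of increments,

$$\Sigma=(T+1)(S_T-s)^2+\sum_{t<T}(t+1)\alpha_t.\tag{4}$$

Cauchy–Schwarz now gives $w\sum_t\sqrt{\alpha_t}\le w\sqrt{\Sigma(1+\log T)}\le\frac\kappa4\Sigma+C\log2T$. Absorbing the first term proves the lemma. ∎

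Applying the lemma at all depths removes the dependence on $T$.

**Lemma B.2.** *For $1\le\tau\le T$, we have $\mathbb E(S_\tau-S_T)^2\le C\big(\eta^2+\tau^{-1}\log2\tau\big)$.*

*Proof.* For $1\le l\le T$, apply Lemma B.1 to the chain started from $Z_l$ at depth $l$, with $s=S_l$ and $n=N_l$. Average over $Z_l$, and use (4) and its analogue for $N$. This gives

$$\sum_{t<l}(t+1)\alpha_t\le C\log2l+C\sum_{t<l}(t+1)\nu_t.$$

The inequality remains true for $l>T$. Multiply it by $1/(l(l+1))$ and sum over $l\ge\tau$. The weight attached to $\alpha_t$ and to $\nu_t$ becomes $\min(1,(t+1)/\tau)$. Therefore

$$\sum_{t\ge\tau}\alpha_t\le C\tau^{-1}\log2\tau+C\eta^2.\qquad∎$$

### B.2 Proof of Theorem 4.2

**The row bound.** Let $i=V_T(s)$. Lemma B.1 with $n=0$ and (4) give $(S_T-s)^2\le C(\eta^2+T^{-1}\log2T)$. Together with Lemma B.2, this shows

$$\mathbb E(S_\tau-s)^2\le C\big(\eta^2+\tau^{-1}\log2\tau\big),\qquad1\le\tau\le T.\tag{5}$$

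Take $\tau=\lfloor r/(w-1)\rfloor$. If $\tau=0$, then (1) holds for large $C$. If $\tau\ge T$, then $|Z_0|\le r$ surely, because $0\le i\le(w-1)T$.

In the remaining case, suppose that $0<S_\tau<1$. Both documents are then reachable from $Z_\tau$ in $\tau$ steps. Thus $1\le Z_\tau\le(w-1)\tau$, and so $|Z_0|\le r$. It follows that $|Z_0|>r$ implies $|S_\tau-s|\ge s(1-s)$. Chebyshev's inequality and (5) prove (1).

**The lower bound in (2).** At least $G_T-1$ integers lie strictly between $V_T(0)$ and $V_T(1)$. Since $V_T'\le CT$, their parameters $s$ are $c/T$-separated. The sum of $\min\{1,C\delta/(s(1-s))^2\}$ over these parameters is at most $C+CT\sqrt\delta$. Now use $T\le G_T/\kappa$.

**The upper bound in (2).** The rows just considered contribute at most $G_T+1$. For $i\le V_T(0)$, Lemma B.1 applies with $s=0$ and $n=0$, and gives

$$\sum_t\mathbb E|M_t-u_0|^2\le C(\log2T+\eta^2T).$$

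Put $D=\sqrt{T\log2T}+\eta T$. Lemma A.1 and Cauchy–Schwarz give $\mathbb E(Z_0-i+V_T(0))^2\le CD^2$. By Chebyshev's inequality, these rows contribute at most $r+CD$ in total. The rows $i\ge V_T(1)$ are treated in the same way with $s=1$. ∎

## C Proof of Theorem 4.3

Keep $\chi$ and $S_t$ as above, and put $s^t=P^{(t)}\chi$. For the swapped prompt, $Y_j^{(t)}=u_{1-s_j^t}$. Write

$$\tilde p_k(s)=p_k^{(t)}(u_{1-s}),\qquad\tilde v_t(s)=v_t(u_{1-s}),\qquad q(s)=s(1-s).$$

Then $\tilde v_t'\le-\kappa$.

### C.1 Auxiliary results

The transition between the documents stays steep at every depth.

**Lemma C.1.** *There is $\mu\in(0,1)$ such that $s^t_{i+1}-s^t_i\ge\mu q(s_i^t)$ for all $i$ and $t$.*

*Proof.* The claim holds at $t=0$. Assume it at time $t$ and fix $i$. Write $z_k=s^t_{i-k}$ for $-1\le k<w$. For $0\le k<w$, put

$$d_k=z_{k-1}-z_k,\qquad a_k=A^{(t)}_{i,i-k},\qquad a_k^+=A^{(t)}_{i+1,i+1-k}.$$

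Let $\omega=\sum_kd_k\le1$ and $z=s_i^{t+1}=\sum_ka_kz_k$. Then

$$d':=s^{t+1}_{i+1}-s_i^{t+1}=\sum_ka_kd_k+\sum_k(a_k^+-a_k)(z_{k-1}-z_{-1}).\tag{6}$$

If $w=2$, this equals $a_0^+d_0+a_1d_1\ge\epsilon\omega$. For general $w$, the second sum has absolute value at most $C|u_1-u_0|\omega^2$, with $C$ depending only on $w,m,\beta$. With $c_0$ small, we obtain $d'\ge\epsilon\omega/2$ in both cases.

Put $h=\mu q(z)$. If $\omega\ge2h/\epsilon$, we are done. Otherwise $\omega\le Ch\le C\mu$, where from now on the constants are independent of $\mu$. Let $E=\sum_k(d_k-\mu q(z_k))$, a sum of nonnegative terms. Since $\sum_ka_kq(z_k)\ge q(z)-\omega^2$,

$$\sum_ka_kd_k\ge h+\epsilon E-C\mu h^2.$$

Next, $d_k=h+O(E+\mu h)$. Summing these differences, and expanding the attention weights at the constant window $(z,\dots,z)$, gives

$$z_{k-1}-z_{-1}=-kh+O(E+\mu h),\qquad a_k^+-a_k=h\,\tilde p_k'(z)+O(E+\mu h).$$

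Both quantities are $O(h)$. The second sum in (6) is therefore $-h^2\tilde v_t'(z)+O(hE+\mu h^2)$. Altogether,

$$d'\ge h+(\epsilon-C\mu)E+(\kappa-C\mu)h^2,$$

which is at least $h$ when $\mu$ is small. ∎

Consequently, the rollout chain commits quickly to one document.

**Lemma C.2.** *For every output $i$ and every $r\ge0$,*

$$\mathbb P\big(|Z_0-i+V_T(1-S_0)|\ge r\big)\le Ce^{-cr^2/T}.$$

*Proof.* Let $\psi=\sqrt q$. Condition on $Z_{t+1}$, let $z_k$ be the values of $s^t$ in its window, and suppose that $z=S_{t+1}\in(0,1)$. Put $\rho=\mu q(z)/4$.

One of $z_0,z_1$ is at distance at least $\rho$ from $z$. Otherwise $q(z_1)\ge\frac34q(z)$, and Lemma C.1 gives $z_0-z_1\ge3\rho$, a contradiction.

We have $\psi''=-q^{-3/2}/4$, and $q\le2q(z)$ on $[z-\rho,z+\rho]$. So at distance at least $\rho$ from $z$, the concave function $\psi$ lies below its tangent at $z$ by at least $c\rho^2q(z)^{-3/2}$. This is a constant multiple of $\psi(z)$. Each lag has probability at least $\epsilon$, so

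$$\mathbb E_{t+1}\psi(S_t)\le(1-c)\psi(S_{t+1}).$$

The same holds trivially when $z\in\{0,1\}$. Since $S_0\in\{0,1\}$ has conditional mean $S_t$,

$$\mathbb E|S_t-S_0|=2\,\mathbb Eq(S_t)\le\mathbb E\psi(S_t)\le e^{-c(T-t)}.$$

Bound the $l$ terms with $t>T-l$ by 1 and apply Markov's inequality to the others. This gives

$$\mathbb P\Big(\sum_t|S_t-S_0|>l+1\Big)\le Ce^{-cl}.\tag{7}$$

The numbers $z_k-S_0$ all have the same sign, so $\max_k|z_k-S_0|\le|S_{t+1}-S_0|/\epsilon$. Hence

$$|\mathbb E_{t+1}K_t-\tilde v_t(S_0)|\le C|S_{t+1}-S_0|.$$

Combining (7) with Azuma's inequality for $\sum_t(K_t-\mathbb E_{t+1}K_t)$ bounds the probability in the lemma by $Ce^{-cr}+2e^{-cr^2/T}$. This suffices for $r\le wT$, and the event is empty for larger $r$. ∎

### C.2 Proof of Theorem 4.3

Let $\gamma$ be the largest index with $s_\gamma^T\le1/2$. Iterating Lemma C.1 gives

$$s^T_{\gamma-l}\le e^{-cl},\qquad1-s^T_{\gamma+1+l}\le e^{-cl},\qquad l\ge0.\tag{8}$$

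Let $J$ be the interval in the theorem. We may assume that it is nonempty, so $r\le wT$.

Consider the event $\{Z_0\in J,\ S_0=0\}$ for the chain started at $i$. If $i\le\gamma+r/2$, it forces $Z_0-i+V_T(1)\ge r/2$, and Lemma C.2 applies. If $i>\gamma+r/2$, its probability is at most $1-s_i^T\le Ce^{-cr}$ by (8). The event with $S_0=1$ is symmetric. So each row gives $J$ mass at most $Ce^{-cr^2/T}$. At most $2wT$ rows can reach $J$, which proves the mass bound.

Finally, the chain from $\gamma$ has $Z_0\le0$ with probability at least $1/2$. Lemma C.2 then forces $\gamma-V_T(1)\le C\sqrt T$. The chain from $\gamma+1$ has $Z_0\ge1$ with probability at least $1/2$, which gives $\gamma-V_T(0)\ge-C\sqrt T$. ∎

## D Proof of Theorem 4.4

Let $\Lambda=\log(1/\Delta)$, and write $F\lesssim F'$ for $F\le\Lambda^CF'$. Call an event *likely* if it fails with probability smaller than every power of $\Delta$.

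Put $I=[i-(w-1)T,i]$ and replace $\xi_j$ by 0 outside $I$. This changes neither row $i$ of $P^{(T)}$ nor row $i$ of $H$. Define

$$y^t=Y^{(t)}-u,\qquad(\Pi f)_j=\sum_kp_kf_{j-k},\qquad(\nabla f)_j=f_j-f_{j-1}.$$

The norm $\|y^t\|$ is nonincreasing. The rows of $A^{(t)}-\Pi$ sum to zero and have entries $O(\|y^t\|)$, so

$$\|(A^{(t)}-\Pi)f\|\le C\|y^t\|\,\|\nabla f\|.\tag{9}$$

We also use the standard bounds

$$\max_jp^{*n}(j)\le C(n+1)^{-1/2},\qquad\|\nabla^q\Pi^nf\|\le C(n+1)^{-q/2}\|f\|\quad(q=1,2).\tag{10}$$

To verify them, write $p$ as a mixture containing the uniform law on $\{0,1\}$, and condition on the number of such steps. The resulting binomial factor is unimodal, so its absolute differences sum to twice its maximum. The case $q=2$ follows by splitting $\Pi^n$ into two factors.

### D.1 Auxiliary results

**Lemma D.1.** *Suppose that $f^{t+1}=A^{(t)}f^t$ and $(n+1)\|y^\tau\|^2\le c$, with $c$ sufficiently small. Then*

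$$\|\nabla f^{\tau+n}\|\le\frac{C\|f^\tau\|}{\sqrt{n+1}},\qquad\|\nabla^2f^{\tau+n}\|\le\frac{C\|f^\tau\|\log(n+2)}{n+1}.$$

*Proof.* Duhamel's formula reads

$$f^{\tau+n}=\Pi^nf^\tau+\sum_{l<n}\Pi^{n-1-l}(A^{(\tau+l)}-\Pi)f^{\tau+l}.\tag{11}$$

By (9) and (10),

$$\|\nabla^qf^{\tau+n}\|\le\frac{C\|f^\tau\|}{(n+1)^{q/2}}+C\|y^\tau\|\sum_{l<n}\frac{\|\nabla f^{\tau+l}\|}{(n-l)^{q/2}}.$$

For $q=1$, induction on $n$ closes because $\sum_{l<n}((l+1)(n-l))^{-1/2}\le C$ and $\|y^\tau\|\sqrt{n+1}$ is small. For $q=2$, insert the first bound and use $\sum_{l<n}(l+1)^{-1/2}(n-l)^{-1}\le C(n+1)^{-1/2}\log(n+2)$. ∎

Put $\ell_t=\min(\sqrt{t+1},\Delta^{-2})$ and $t_1=\lfloor\Delta^{-4}\Lambda^{-12}\rfloor$.

**Lemma D.2.** *It is likely that, for all $t\le T$, all $q\in\{0,1,2\}$ and all $f$ with $\|f\|\le1$,*

$$\|\nabla^qy^t\|\lesssim\Delta\ell_t^{-q-1/2},\qquad\|\nabla^qP^{(t)}f\|\lesssim\ell_t^{-q},$$

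*and that $\|y^t-\Pi^ty^0\|\le C\Lambda^3\Delta^2$ for all $t\le t_1$.*

*Proof.* By (10), Hoeffding's inequality and a union bound over polynomially many entries, it is likely that

$$\|\Pi^ty^0\|\le\Lambda\Delta(t+1)^{-1/4}\qquad\text{for all }t\le t_1.$$

On this event we show by induction that $\|y^t\|\le2\Lambda\Delta(t+1)^{-1/4}$ for $t\le t_1$. Assume this at all times $\tau<t$. Since $\Lambda^2\Delta^2\sqrt{t_1}\to0$, Lemma D.1 applies between the times $\lfloor\tau/2\rfloor$ and $\tau$. It gives $\|\nabla y^\tau\|\le C\Lambda\Delta(\tau+1)^{-3/4}$. By (9) and (11),

$$\|y^t-\Pi^ty^0\|\le C\sum_{\tau<t}\frac{\Lambda^2\Delta^2}{\tau+1}\le C\Lambda^3\Delta^2.$$

This closes the induction, because $\Lambda\Delta(t+1)^{-1/4}\ge\Lambda^4\Delta^2/2$.

For $t>t_1$ we have $\|y^t\|\le\|y^{t_1}\|$. The difference bounds follow from Lemma D.1, applied to the last $\lceil\min(t,t_1)/2\rceil$ layers before time $t$. ∎

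Let $\varphi^t=\sigma^{-2}\langle g,y^t\rangle$, and choose $h^t$ with $\nabla h^t=\varphi^t$. Put

$$t_0=\lfloor\Delta^{-5/4}\rfloor,\qquad\rho=\varphi^{t_0}-\Pi^{t_0}\varphi^0,\qquad I_0=[i-(w-1)(T-t_0),i].$$

Each $\rho_j$ is the same function of $\xi_{j-(w-1)t_0},\dots,\xi_j$. Define $b_\Delta$ as the common mean of the $\rho_j$ with $j\in I_0$. It does not depend on $i$ or $T$. We always have $\|\rho\|\le C\Delta$, and the bound $\|\rho\|\le C\Lambda^3\Delta^2$ is likely. Thus $|b_\Delta|\le C\Lambda^3\Delta^2$.

**Lemma D.3.** *Let $\Psi=h^{t_0}-\Pi^{t_0}\Phi$. It is likely that*

$$|\Phi_j-\Phi_l|\lesssim\Delta|j-l|^{1/2}+\Delta^2|j-l|\quad(j,l\in I),\qquad|\Psi_j-\Psi_l|\lesssim\Delta^2(t_0|j-l|)^{1/2}\quad(j,l\in I_0).$$

*Proof.* The first bound follows from Hoeffding's inequality and a union bound.

For the second, note that $\nabla\Psi=\rho-b_\Delta$. Truncate each $\rho_j$ at $C\Lambda^3\Delta^2$. It is likely that no value changes, and the mean changes by less than every power of $\Delta$. Split the sum of increments into residue classes modulo $wt_0$. The terms within a class are independent. By Hoeffding's inequality, it is likely that each class of size $n$ contributes $\lesssim\Delta^2\sqrt n$, for all $j,l$ at once. Cauchy–Schwarz over the classes gives the claim. ∎

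We now introduce the approximate Cole–Hopf transform. Define a stochastic matrix and a residual by

$$\hat A^{(t)}_{j,j-k}=\frac{p_ke^{-h^t_{j-k}}}{(\Pi e^{-h^t})_j},\qquad E^t=h^{t+1}+\log\Pi e^{-h^t}.$$

**Lemma D.4.** *On the event of Lemma D.2, for all $t<T$ and all $f$,*

$$\|(A^{(t)}-\hat A^{(t)})f\|\lesssim\Delta\ell_t^{-1/2}\big(\ell_t^{-1}\|\nabla f\|+\|\nabla^2f\|\big),\qquad\|\nabla E^t\|\lesssim\Delta^2\ell_t^{-3}.$$

*Proof.* Row $j$ of $\hat A^{(t)}$ is proportional to $p_k\exp(k\varphi_j^t+O(\|\nabla y^t\|))$. Its mean lag is therefore

$$\bar v+\sigma^2\varphi^t_j+O\big(\|\nabla y^t\|+\|y^t\|^2\big).$$

Row $j$ of $A^{(t)}$ has mean lag $v(u+y_j^t)+O(\|\nabla y^t\|)$, which has the same expansion. Since $\Delta\le\ell_t^{-1/2}$, the two means differ by $\lesssim\Delta\ell_t^{-3/2}$. Both rows are within $C\|y^t\|$ of $p$. Substituting $f_{j-k}=f_j-k\nabla f_j+O(\|\nabla^2f\|)$ proves the first bound.

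For the second, observe that $(\Pi e^{-h^t})_{j-1}/(\Pi e^{-h^t})_j=(\hat A^{(t)}e^{\varphi^t})_j$. Hence

$$\nabla E^t=A^{(t)}\varphi^t-\log\big(\hat A^{(t)}e^{\varphi^t}\big)=(A^{(t)}-\hat A^{(t)})\varphi^t+O(\|\nabla\varphi^t\|^2).$$

Apply the first bound and Lemma D.2. ∎

### D.2 Proof of Theorem 4.4

Fix a prompt for which Lemmas D.2 and D.3 hold. Consider three laws on paths $(Z_T,\dots,Z_0)$ started at $i$:

- $\mathbb P_0$ uses the transition matrix $\Pi$ at every step.
- $\mathbb Q$ uses $\hat A^{(t)}$ for $t\ge t_0$ and $\Pi$ for $t<t_0$.
- $\mathbb H$ has density proportional to $e^{-\Phi_{Z_0}}$ with respect to $\mathbb P_0$.

Under $\mathbb H$, the endpoint $Z_0$ has law $H_{i,:}$.

**Step 1: the endpoint under $\mathbb Q$ approximates the rollout.** Let $\|f\|\le1$, and telescope $(P^{(t)}f)_{Z_t}$ under $\mathbb Q$. Use (9) for $t<t_0$ and Lemma D.4 for $t\ge t_0$. With Lemma D.2, this gives

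$$\big|\mathbb E_{\mathbb Q}f_{Z_0}-(P^{(T)}f)_i\big|\lesssim\sum_{t<t_0}\Delta\ell_t^{-3/2}+\sum_{t_0\le t<T}\Delta\ell_t^{-5/2}\lesssim\Delta t_0^{1/4}+\Delta^6T\lesssim\Delta^{11/16}.$$

**Step 2: $\mathbb Q$ and $\mathbb H$ stay in a tube.** Let

$$D=\max_t|Z_t-i+\bar v(T-t)|,\qquad L=\Lambda^{C_*}\Delta^{-5/2},$$

where $C_*>3$ is a large constant.

Under $\mathbb Q$, the conditional mean lags deviate from $\bar v$ by a total of at most

$$C\sum_{t<T}\|y^t\|\lesssim\Delta T^{3/4}+\Delta^2T\lesssim\Delta^{-5/2}.$$

Since $L^2/T\ge\Delta^{-1/2}$, the maximal form of Azuma's inequality gives $\mathbb Q(D>L)\le\Delta$.

For $\mathbb H$, let $j_0$ be an integer nearest to $i-\bar vT$. Lemma D.3 gives $|\Phi_{Z_0}-\Phi_{j_0}|\le\Lambda^C(1+\Delta^2D)$. Also, $\mathbb P_0(D\ge x)\le2e^{-cx^2/T}$. Restricting to $D\le C\sqrt T$ shows that

$$\mathbb E_{\mathbb P_0}e^{\Phi_{j_0}-\Phi_{Z_0}}\ge\exp(-\Lambda^C\Delta^{-1/4}).$$

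For $x\ge L$ we have $x^2/T\ge\Lambda^{C_*}\Delta^2x$. So for large $C_*$, the paths with $D>L$ contribute at most $\exp(-\Delta^{-1/2})$ to this expectation. Hence $\mathbb H(D>L)\le\Delta$.

**Step 3: the two laws agree in the tube.** Multiplying transition probabilities and telescoping gives

$$\frac{d\mathbb Q}{d\mathbb P_0}=\exp\Big(h_i^T-h^{t_0}_{Z_{t_0}}-\sum_{t_0\le t<T}E^t_{Z_{t+1}}\Big).$$

Therefore

$$\log\frac{d\mathbb Q}{d\mathbb H}=\text{const}+\big[\Phi_{Z_0}-(\Pi^{t_0}\Phi)_{Z_{t_0}}\big]-\Psi_{Z_{t_0}}-\sum_{t_0\le t<T}E^t_{Z_{t+1}}.$$

The bracket compares values of $\Phi$ at distance at most $wt_0$, so it is $\lesssim\Delta^{3/8}$ in absolute value. On $\{D\le L\}$, Lemmas D.3 and D.4 bound the oscillations of the other two terms, up to powers of $\Lambda$, by

$$\Delta^2\sqrt{t_0L}\lesssim\Delta^{1/8}\qquad\text{and}\qquad L\big(\Delta^2t_0^{-1/2}+\Delta^8T\big)\lesssim\Delta^{1/8}.$$

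Both laws give the tube probability at least $1-\Delta$. Their total variation distance is thus $\lesssim\Delta^{1/8}$. Together with Step 1, this proves the theorem for small $\Delta$. ∎

## E Proof of Theorem 4.5

### E.1 Auxiliary results

We use four published facts.

1. **Local limit theorem** (Richter, 1957). For a bounded lattice law $p$ of span one, uniformly in any range $|k-\bar vT|=o(T^{2/3})$,
$$p^{*T}(k)=(1+o(1))(2\pi\sigma^2T)^{-1/2}e^{-(k-\bar vT)^2/(2\sigma^2T)}.$$
2. **Strong approximation** (Komlós et al., 1976). A random walk with bounded centered steps of variance one can be coupled to Brownian motion so that their maximal distance up to time $n$ is $O(\log n)$ in probability.
3. **Decomposition at the minimum** (Denisov, 1984; Imhof, 1984). Given the location of the minimum of Brownian motion on a compact interval, the two paths seen from the minimum are Brownian meanders. A meander is absolutely continuous with respect to the three-dimensional Bessel process on the same interval.
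4. **Parabolic minima** (Groeneboom, 1989; Avellaneda and E, 1995). Let $z^*(a)$ be the largest minimizer of $(z-a)^2+\mathcal W(z)$. For fixed $a$, the minimizer is almost surely unique. Almost surely, $z^*$ takes finitely many values on $[0,1]$.

### E.2 Proof of Theorem 4.5

**Reduction to Brownian motion.** Write $i=\mathcal La$ and $j=-v_\Delta T+\mathcal Lz$. Set

$$\vartheta=\frac{\mathcal L^2}{2\sigma^2T}=\frac{\lambda\Delta\sqrt{\mathcal L}}{\sigma^2}.$$

Then $\vartheta\asymp(\Delta^4T)^{1/3}\to\infty$ and $\mathcal L/\vartheta^2=\sigma^4/(\lambda\Delta)^2$.

By Step 2 of Appendix D, it is likely that $H_{i,:}$ puts mass at least $1-\Delta$ on $|j-i+\bar vT|\le L$. Fact 1 applies on this range, since $L=o(\Delta^{-8/3})=o(T^{2/3})$. Completing the square absorbs the linear part $b_\Delta j$ of $\Phi_j$ and replaces $\bar v$ by $v_\Delta$.

Apply Fact 2 on both sides of $-v_\Delta T$ and rescale. We obtain one two-sided Brownian motion $\mathcal W$ with

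$$\Phi_j-b_\Delta j=\text{const}+\vartheta\,\mathcal W(z)+o(1)$$

in probability, uniformly on all these ranges. Consider the probability measure

$$\pi_a(dz)\propto\exp\big(-\vartheta\,[(z-a)^2+\mathcal W(z)]\big)\,dz.$$

On these ranges, its exponent varies by $o(1)$ over each unit step in $j$, uniformly in probability. In the variable $z$ the ranges exhaust $\mathbb R$, because $\mathcal L$ and $|b_\Delta|T$ are both $o(L)$. Their complements have vanishing $\pi_a$-mass, because $\mathcal W(z)=o(z^2)$ as $|z|\to\infty$.

By Theorem 4.4, the total variation distance between row $i$ of $P^{(T)}$ and the image of $\pi_a$ under $z\mapsto\lfloor-v_\Delta T+\mathcal Lz\rfloor$ therefore tends to zero in probability, uniformly in $i$.

Define $j_i^*=-v_\Delta T+\mathcal Lz^*(i/\mathcal L)$. Claim 2 follows from stationarity of Brownian increments, and Claim 3 from Fact 4.

**Localization.** By stationarity and the value of $\mathcal L/\vartheta^2$, Claim 1 reduces to

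$$\pi_0\big(|z-z^*(0)|>r/\vartheta^2\big)\to0\quad\text{in probability as }r,\vartheta\to\infty.\tag{12}$$

For large $R$, we have $|z^*(0)|<R$ with probability close to one. On that event, $\pi_0([-R,R]^c)\to0$ as $\vartheta\to\infty$, so we may work on $[-R,R]$.

By the Cameron–Martin theorem, the law of $z^2+\mathcal W(z)$ on this interval is absolutely continuous with respect to that of $\mathcal W$. Convergence in probability survives an absolutely continuous change of law. By Fact 3, it therefore suffices to treat each side of the minimum as a three-dimensional Bessel process $\mathcal B$ on a fixed interval $[0,l]$.

By Brownian scaling, the fraction of $\int_0^le^{-\vartheta\mathcal B(x)}dx$ that comes from $x>r/\vartheta^2$ is stochastically at most

$$\int_r^\infty e^{-\mathcal B(x)}dx\Big/\int_0^re^{-\mathcal B(x)}dx.$$

Since $\mathbb Ee^{-\mathcal B(x)}\le Cx^{-3/2}$, the integral over $[0,\infty)$ is almost surely finite. The ratio thus tends to zero as $r\to\infty$, which proves (12). ∎
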